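\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\newcommand{\x}{\mathbf x}
\newcommand{\X}{\mathcal X}
\newcommand{\br}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{\bf On Polynomial-Time Computation of Max-Product\\ Fixed Points for Arbitrary Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fixed points of max-product belief propagation on finite factor graphs with cycles. The general guarantees for max-product are statements about its fixed points, but the iteration may oscillate forever, and the classical existence proof gives no efficient way to find one. We show that an \emph{exact} fixed point can be computed in polynomial time, with no restriction on the graph, the alphabets or the size of the interactions. The same holds for every positive reweighting of the algorithm, convex or not. For ordinary max-product, one linear program gives initial messages from which the unmodified iteration stops after linearly many sweeps, under any schedule. When the linear programming relaxation has a unique optimum and it is integral, the resulting fixed point is attracting and decodes the most probable assignment. In contrast, it is NP-complete to decide whether there is a fixed point without ties. We know of no earlier polynomial-time algorithm for max-product fixed points on general models, whether exact or approximate.
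\end{abstract}

\section{Introduction}
This paper concerns the energy minimization problem
\begin{equation}\label{prob:main}
\min_{\x\in\prod_{i\in V}\X_i}\ E(\x)=\sum_{i\in V}\theta_i(x_i)+\sum_{a\in F}\theta_a(\x_a),
\end{equation}
where each $\X_i$ is a finite set of labels and each factor $a$ depends on a subset $\x_a$ of the variables. Solving~\eqref{prob:main} amounts to finding the maximum a posteriori (MAP) assignment of the graphical model $p(\x)\propto e^{-E(\x)}$. The problem arises in computer vision, decoding, structured prediction and clustering.

A standard heuristic for~\eqref{prob:main} is \emph{max-product belief propagation}~\cite{Pearl}, which applies the dynamic programming recursion for trees to a graph with cycles. Its fixed points are well understood. One always exists when the costs are finite~\cite{WJW04}, and an assignment decoded from a fixed point without ties is optimal in a large neighborhood~\cite{WF}. However, the iteration need not converge. It can fail even when the linear programming (LP) relaxation of~\eqref{prob:main} is tight~\cite{SSW}.

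There have been two main responses. One is to prove convergence for special models, such as matchings, flows and binary submodular energies~\cite{BSS,GSW,PS,Tarlow}. The other is to reweight the updates so that they optimize a convex bound~\cite{WJW05,Kolmogorov,WYM}, which changes the fixed points. Neither tells us how hard it is to solve the max-product equations on a general model; see Table~\ref{tab:results}. Shin~\cite{Shin} raised the corresponding question for sum-product and obtained approximate fixed points on sparse models with bounded potentials. We ask: \emph{Can a fixed point of max-product be computed in polynomial time on every graphical model?}

\begin{table}[t]
\centering\small
\caption{Guarantees for max-product. The weights that define the variants are introduced in Section~\ref{sec:prelim}.}\label{tab:results}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}\hline
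 & Models & Weights & Guarantee\\ \hline\hline
Wainwright et al.~\cite{WJW04} & general & ordinary & a fixed point exists\\ \hline
\cite{BSS,GSW,PS} & special LPs & ordinary & the estimates converge\\ \hline
Tarlow et al.~\cite{Tarlow} & binary submodular & ordinary & reaches an optimal fixed point\\ \hline
Werner~\cite{Werner11} & general & ordinary & double loop, no time bound\\ \hline
Vor\'a\v cek and Werner~\cite{VW} & general & some convex & residual $\epsilon$ in $C_{\rm model}/\epsilon$ steps\\ \hline\hline
\textbf{This paper} & general & all positive & exact, polynomial time\\ \hline
\end{tabular}
\end{table}

\paragraph{Our results:} The answer is yes. For finite costs and any positive weights, we compute an exact fixed point in polynomial time (Theorem~\ref{thm:general}). The factors may have large arity, provided that a single update can be computed efficiently. For ordinary max-product we also allow hard constraints, and we compute initial messages from which the usual iteration stops within $N$ sweeps, where $N$ is the number of message entries (Theorem~\ref{thm:ordinary}). In both cases the beliefs select exactly the labels used by optimal solutions of the LP relaxation. If the costs are finite and the LP optimum is unique and integral, the ordinary fixed point is attracting and decodes the MAP assignment (Theorem~\ref{thm:attract}). We also give a terminating method for approximate fixed points that uses no LP solver (Theorem~\ref{thm:local}). Finally, deciding whether a fixed point without ties exists is NP-complete (Theorem~\ref{thm:hard}).

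\paragraph{Main techniques:} The max-product equations hold only up to unknown normalizing constants. The unnormalized ordinary update is monotone but drifts to infinity, and normalizing it destroys monotonicity. We determine the constants first. An optimal dual solution of the LP relaxation singles out labels whose messages can be held at zero, whatever nonnegative values the other messages take. The remaining equations form a generalized shortest path problem. For other weights the update is not monotone. There we raise the remaining beliefs together, and use LP duality to show that whenever they can rise no further, some of them satisfy their equations permanently.

\paragraph{Notation.} We write $\partial a$ for the variables of factor $a$ and $\partial i$ for the factors containing variable $i$. We assume $d_i=|\partial i|\ge1$ and $|\X_i|\ge2$. A \emph{state} is a pair $(i,s)$ with $s\in\X_i$, and the states of a configuration $\x_a$ are the pairs $(j,x_j)$ with $j\in\partial a$. We put $N=\sum_i d_i|\X_i|$. Inequalities between vectors are entrywise.

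\section{Related Work}
\paragraph{Ordinary max-product.} Weiss and Freeman~\cite{WF} proved local optimality of fixed points, and Wainwright et al.~\cite{WJW04} described fixed points as reparameterizations of the energy and proved their existence. Correctness is known for several combinatorial problems whose LP has a unique integral optimum~\cite{BSS,GSW,PS}.

Two papers are closest to ours. Tarlow et al.~\cite{Tarlow} showed that, on binary submodular pairwise models, suitable scheduling and damping make max-product simulate a maximum flow computation and then reach an optimal fixed point. Werner~\cite{Werner11} derived a double-loop method for max-product fixed points on general models, with max-sum diffusion as the inner loop. We know of no running time bound for it. The idea of first working on the LP dual and then completing the result to a fixed point is present in both papers. We prove that such a completion exists on every model and for all positive weights, and that it can be computed exactly in polynomial time.

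\paragraph{Reweighted max-product.} Tree-reweighted, fractional and convex variants are studied in~\cite{WJW05,WH,Kolmogorov,WYM,RT}. Weiss et al.~\cite{WYM} connect convex variants to the LP through a zero-temperature limit. Vor\'a\v cek and Werner~\cite{VW} proved that max-sum diffusion and some related methods converge to a fixed point. They reach residual $\epsilon$ in $O(1/\epsilon)$ steps, with a model-dependent constant that is not shown to be polynomial. It is classical that a dual optimum has an arc consistent set of minimizers~\cite{Werner07,Cooper}, and this is our starting point. That property concerns only the minimizing labels, whereas a fixed point must satisfy an equation at every label.

\paragraph{Sum-product.} At positive temperature, fixed points are stationary points of the Bethe free energy~\cite{YFW}, which leads to convergent double-loop methods~\cite{Yuille,Heskes}. For binary pairwise models with $n$ variables, bounded potentials and maximum degree $\Delta$, Shin~\cite{Shin} finds an $\epsilon$-approximate fixed point in $2^{O(\Delta)}n^2\epsilon^{-4}\log^3(n/\epsilon)$ iterations. His bound grows exponentially in the inverse temperature, so it does not transfer to max-product. Koehler~\cite{Koehler} proved that a suitable initialization makes sum-product converge quickly on ferromagnetic Ising models.

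\paragraph{Combinatorial tools.} The monotone system behind Theorem~\ref{thm:ordinary} is of the kind solved by Knuth's generalization of Dijkstra's algorithm~\cite{Knuth}. Settling values level by level through a sequence of optimization problems is familiar from the nucleolus~\cite{MPS} and from max-balancing of digraphs~\cite{SS}.

\section{Preliminaries}\label{sec:prelim}
We use the logarithmic (min-sum) form of the algorithm. Fix positive rational \emph{weights} $\rho_a$ for $a\in F$ and $\omega_i$ for $i\in V$. Given messages $m_{ai}:\X_i\to\br$ for $i\in\partial a$, define the beliefs $b_i$, the reverse messages $n_{ia}$ and the update $T$ by
\begin{gather}
b_i=\frac1{\omega_i}\Big(\theta_i+\sum_{a\in\partial i}m_{ai}\Big),\qquad n_{ia}=\rho_ab_i-m_{ai},\label{eq:belief}\\
T(m)_{ai}(s)=\min_{\x_a:\,x_i=s}\Big\{\theta_a(\x_a)+\sum_{j\in\partial a\setminus i}n_{ja}(x_j)\Big\}.\label{eq:update}
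\end{gather}
Adding constants to the messages only adds constants to the beliefs and to the updated messages. We write $c_i=\omega_i-\sum_{a\in\partial i}\rho_a$ for the counting number of variable $i$, which may have either sign.

\emph{Ordinary} max-product has $\rho_a=\omega_i=1$. In this case
\begin{equation}\label{eq:ordinary}
n_{ia}=\theta_i+\sum_{a'\in\partial i\setminus a}m_{a'i},
\end{equation}
so $T$ is monotone. For ordinary max-product we take~\eqref{eq:ordinary} as the definition of $n_{ia}$, and we allow factor costs and message entries to equal $+\infty$, as long as every message has a finite entry.

\begin{remark}
Tree-reweighted and fractional max-product correspond to $\omega_i=1$ and general $\rho_a$, with the usual log-messages multiplied by $\rho_a$. The choice $\rho_a=1$, $\omega_i=d_i+1$ gives the fixed points of max-sum diffusion, up to additive constants.
\end{remark}

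\paragraph{Solution concept.} We look for messages that are unchanged by the update, apart from normalization.
\begin{definition}\label{def:fixed}
The messages $m$ are an \emph{$\epsilon$-fixed point} if, for each pair $(a,i)$, there is a real $\kappa_{ai}$ with
\[
m_{ai}+\kappa_{ai}\le T(m)_{ai}\le m_{ai}+\kappa_{ai}+\epsilon .
\]
A \emph{fixed point} is a $0$-fixed point. It is \emph{tie-free} if every $b_i$ has a unique minimizer $\bar x_i$, and we then say that it \emph{decodes} $\bar\x$.
\end{definition}

Moving costs between variables and factors only translates the messages.
\begin{lemma}\label{lem:gauge}
For real vectors $\lambda_{ia}$ and real numbers $z_a$, let
\[
\theta_i'=\theta_i-\sum_{a\in\partial i}\lambda_{ia},\qquad
\theta_a'(\x_a)=\theta_a(\x_a)+\sum_{i\in\partial a}\lambda_{ia}(x_i)-z_a,\qquad
m_{ai}'=m_{ai}+\lambda_{ia}.
\]
Then the beliefs and the update of the model $\theta'$ satisfy $b_i'=b_i$ and $T'(m')_{ai}=T(m)_{ai}+\lambda_{ia}-z_a$. In particular, $m$ is an $\epsilon$-fixed point for $\theta$ if and only if $m'$ is one for $\theta'$.
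\end{lemma}

The \emph{LP relaxation} of~\eqref{prob:main} minimizes $\sum_i\langle\theta_i,\mu_i\rangle+\sum_a\langle\theta_a,\mu_a\rangle$. Here $\mu_a$ is a probability distribution on the finite-cost configurations of $a$, and its marginal at each $i\in\partial a$ must equal $\mu_i$. The dual problem is
\begin{equation}\label{eq:dual}
\max_{\lambda,z}\ \sum_a z_a\quad\text{s.t.}\quad
\sum_{a\in\partial i}\lambda_{ia}=\theta_i,\qquad
r_a(\x_a):=\theta_a(\x_a)+\sum_{i\in\partial a}\lambda_{ia}(x_i)-z_a\ge0 .
\end{equation}
The \emph{reduced model} has zero unary costs and factor costs $r_a$. We define
\[
S_i=\{s\in\X_i:\mu_i(s)>0\text{ for some optimal }\mu\},\qquad S=\{(i,s):s\in S_i\}.
\]

\begin{definition}\label{def:supported}
Given costs $r_a\ge0$, a set $A$ of states is \emph{supported} if, for each $(i,s)\in A$ and each $a\in\partial i$, some $\x_a$ with $x_i=s$ has $r_a(\x_a)=0$ and all its states in $A$.
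\end{definition}

\section{Main Results}\label{sec:results}
We first treat arbitrary weights, then give stronger statements for ordinary max-product, and finally turn to ties. The input is specified as follows.

\begin{assumption}\label{ass:input}
All finite costs are integers of at most $B$ bits, the unary costs are finite, and the LP relaxation is feasible. Each factor comes with a subroutine that, given rational vectors $n_j$ and nonempty sets $Y_j\subseteq\X_j$, returns a minimizer of $\theta_a(\x_a)+\sum_{j\in\partial a}n_j(x_j)$ over $\prod_jY_j$, together with its cost.
\end{assumption}

Rational costs can be rescaled to integers. The relaxation is feasible whenever some assignment has finite energy. The subroutine is a scan if the factor is a table, and in general it is the operation needed for one update~\eqref{eq:update}. It is efficient for parity checks, cardinality potentials and the factors of affinity propagation~\cite{FD}. \emph{Polynomial time} means that the number of bit operations and subroutine calls is polynomial in $N$, $B$ and the bit length of the weights.

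\begin{lemma}\label{lem:reduced}
Under Assumption~\ref{ass:input}, one can compute in polynomial time the set $S$ and an optimal solution $(\lambda,z)$ of~\eqref{eq:dual} such that
\begin{enumerate}
\item $S$ is supported and every $S_i$ is nonempty;
\item $r_a(\x_a)>0$ whenever $\x_a$ has a state outside $S$.
\end{enumerate}
\end{lemma}

\subsection{Max-product with arbitrary weights}\label{sec:general}
Algorithm~\ref{alg:levels} works in the reduced model. It \emph{settles} a state $(i,s)$ by permanently fixing $b_i(s)$ and all the values $n_{ia}(s)$. Let $U_k$ be the set of states that are unsettled at the start of stage $k$. This stage solves the following LP, whose unknowns are $t$ and the values $n_{ia}(s)$ with $(i,s)\in U_k$:
\begin{equation}\label{eq:stage}
\begin{aligned}
\max\ \ &t\qquad\text{s.t.}\qquad t\ge t_{k-1},\\
&\sum_{a\in\partial i}n_{ia}(s)+c_it=0&&\text{for all }(i,s)\in U_k,\\
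&r_a(\x_a)+\sum_{j\in\partial a}n_{ja}(x_j)\ge\rho_at&&\text{for all $a$ and all $\x_a$ with a state in }U_k .
\end{aligned}
\end{equation}
Given an optimal solution, call $G\subseteq U_k$ \emph{closed} if each $(i,s)\in G$ has a \emph{witness} at each $a\in\partial i$. A witness is a configuration $\x_a$ with $x_i=s$ whose constraint in~\eqref{eq:stage} is tight and whose states are all settled or in $G$. A union of closed sets is closed, so there is a largest one.

\begin{algorithm}[t]
\caption{Settling beliefs by levels}\label{alg:levels}
\begin{algorithmic}
\STATE \textbf{Input:} costs $\theta$, weights $(\rho,\omega)$.
\STATE Compute $\lambda$, $z$ and $S$ as in Lemma~\ref{lem:reduced}.
\STATE Stage $0$: set $t_0=0$, and settle each $(i,s)\in S$ with $b_i(s)=0$ and $n_{ia}(s)=0$.
\FOR{$k=1,2,\ldots$ while $U_k\neq\emptyset$}
\STATE Find an optimal vertex $(t_k,n^k)$ of~\eqref{eq:stage} and the largest closed set $G_k$.
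\STATE Settle each $(i,s)\in G_k$ with $b_i(s)=t_k$ and $n_{ia}(s)=n_{ia}^k(s)$.
\ENDFOR
\STATE \textbf{Return:} $m_{ai}=\rho_ab_i-n_{ia}-\lambda_{ia}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Arbitrary weights]\label{thm:general}
Suppose that Assumption~\ref{ass:input} holds and all costs are finite. For any positive rational weights, Algorithm~\ref{alg:levels} stops after at most $\sum_i|\X_i|$ stages, runs in polynomial time and returns an exact fixed point. The set of minimizers of each belief $b_i$ is $S_i$.
\end{theorem}

\begin{remark}
The theorem places no sign condition on the $c_i$, so the associated free energy may be nonconvex. The costs enter the running time only through their bit length.
\end{remark}

\subsection{Ordinary max-product}\label{sec:ordinary}
For ordinary weights, max-product itself can replace all stages after stage $0$. A \emph{schedule} repeatedly selects a set of pairs $(a,i)$ and replaces each selected $m_{ai}$ by $T(m)_{ai}$, plus an arbitrary normalizing constant. A \emph{sweep} is a sequence of steps in which every pair is selected at least once.

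\begin{theorem}[Finite convergence]\label{thm:ordinary}
Under Assumption~\ref{ass:input}, take $\lambda$, $r$ and $S$ from Lemma~\ref{lem:reduced}. Let $R\le+\infty$ be any upper bound on all the reduced costs, and initialize
\[
m_{ai}(s)=\begin{cases}-\lambda_{ia}(s),&s\in S_i,\\ R-\lambda_{ia}(s),&s\notin S_i.\end{cases}
\]
Under any schedule, ordinary max-product is at an exact fixed point after $N$ sweeps. Up to constants, this fixed point does not depend on the schedule. The set of minimizers of each belief $b_i$ is $S_i$.
\end{theorem}

When the relaxation solves~\eqref{prob:main}, the initialization need not be precise.

\begin{theorem}[Attraction]\label{thm:attract}
In Theorem~\ref{thm:ordinary}, suppose that all costs are finite and that the LP relaxation has a unique optimum, given by an assignment $\x^\star$. Let $r_{\max}$ and $\gamma$ be the largest and the smallest positive reduced cost. Then the fixed point is tie-free and decodes the MAP assignment $\x^\star$. Parallel max-product reaches it, up to constants, within $\lceil r_{\max}/\gamma\rceil$ rounds from any real messages $m$ such that $x_i^\star$ minimizes $m_{ai}+\lambda_{ia}$ for all $(a,i)$. These include $m=-\lambda$ and all messages within $\ell_\infty$-distance $\gamma/2$ of the fixed point.
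\end{theorem}

For approximate fixed points, the LP solver can be replaced by local transfers of cost. The loop in Algorithm~\ref{alg:local} is a discretized form of max-sum diffusion~\cite{Werner07}. It uses the following functions of the current $\lambda$:
\[
\psi_a(\x_a)=\delta\Big\lfloor\frac1\delta\Big(\theta_a(\x_a)+\sum_{i\in\partial a}\lambda_{ia}(x_i)\Big)\Big\rfloor,\qquad
M_{ai}(s)=\min_{\x_a:\,x_i=s}\psi_a(\x_a).
\]

\begin{algorithm}[t]
\caption{Diffusion followed by ordinary max-product}\label{alg:local}
\begin{algorithmic}
\STATE \textbf{Input:} finite costs $\theta$, tolerance $\epsilon>0$.
\STATE Set $\delta=\epsilon/(2N+1)$ and $\lambda_{ia}=\theta_i/d_i$.
\WHILE{$M_{ai}(s)\ge M_{a'i}(s)+2\delta$ for some state $(i,s)$ and some $a,a'\in\partial i$}
\STATE Decrease $\lambda_{ia}(s)$ by $\delta$ and increase $\lambda_{ia'}(s)$ by $\delta$.
\ENDWHILE
\STATE Set $z_a=\min\psi_a$ and $\hat r_a=\max\{\psi_a-z_a-2N\delta,\,0\}$.
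\STATE Find the largest supported set $A$ for $\hat r$ by repeatedly deleting unsupported states.
\STATE Set $\hat m=0$ on $A$ and $\hat m=\max_a\max\hat r_a$ elsewhere.
\STATE Update $\hat m$ by $N$ sweeps of max-product, with factor costs $\hat r$ and zero unary costs.
\STATE \textbf{Return:} $m_{ai}=\hat m_{ai}-\lambda_{ia}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Without an LP solver]\label{thm:local}
For any finite costs and any $\epsilon>0$, Algorithm~\ref{alg:local} terminates and returns an $\epsilon$-fixed point of ordinary max-product. The output is an exact fixed point of a model whose factor costs differ from the given ones by at most $\epsilon$.
\end{theorem}

\subsection{Fixed points without ties}\label{sec:ties}
The fixed points of Theorems~\ref{thm:general} and~\ref{thm:ordinary} have ties when the relaxation has a fractional optimum. We now ask whether ties can be avoided. In this subsection the weights are ordinary and the costs are finite. We first characterize the assignments that some tie-free fixed point decodes.

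\begin{proposition}\label{prop:criterion}
Fix $\bar\x$, and subtract constants so that $\theta_i(\bar x_i)=0$ and $\theta_a(\bar\x_a)=0$ for all $i$ and $a$. Some tie-free fixed point decodes $\bar\x$ if and only if there are real messages with
\begin{equation}\label{eq:criterion}
m_{ai}(\bar x_i)=0,\qquad m\le T(m),\qquad b_i(s)>0\ \text{ for all $i$ and all }s\ne\bar x_i .
\end{equation}
Under Assumption~\ref{ass:input}, this can be decided in polynomial time.
\end{proposition}

Although a given assignment is easy to test, the existence of one that passes the test is hard to decide.

\begin{theorem}[Hardness]\label{thm:hard}
Deciding whether ordinary max-product has a tie-free fixed point is NP-complete, even for binary pairwise models of maximum degree $7$ with costs in $\{0,\ldots,21\}$. On the instances in the reduction, the answer does not change if every cost is perturbed by at most $1/100$.
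\end{theorem}

\subsection{Discussion}
Our results do not make MAP inference tractable. On a strongly frustrated model, the computed beliefs may all be tied. Theorem~\ref{thm:hard} shows that, unless $\mathrm P=\mathrm{NP}$, no efficient algorithm avoids ties whenever they are avoidable, and that a small perturbation of the costs does not help.

Three limitations remain. When the relaxation is not tight, we make no stability claim, and Theorem~\ref{thm:ordinary} assumes exact arithmetic. Hard constraints are covered only for ordinary weights. Finally, we prove termination of Algorithm~\ref{alg:local} but no polynomial bound for its loop, so our polynomial-time results rely on linear programming.

\section{Overview of Proofs}
We outline the arguments for Theorems~\ref{thm:general} and~\ref{thm:ordinary}. Complete proofs are in the appendix.

\subsection{Max-product with arbitrary weights}
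In the reduced model it suffices to find $b$ and $n$ such that, for every state $(i,s)$ and every $a\in\partial i$,
\begin{equation}\label{eq:target}
\sum_{a'\in\partial i}n_{ia'}(s)+c_ib_i(s)=0,\qquad
\min_{\x_a:\,x_i=s}\Big\{r_a(\x_a)+\sum_{j\in\partial a}n_{ja}(x_j)\Big\}=\rho_ab_i(s).
\end{equation}
The inequality ``$\ge$'' in the second condition is a linear system. The nonconvex requirement is that equality hold at every factor containing the state. Stage $k$ gives all unsettled states the same belief $t$ and maximizes $t$ subject to the inequalities. On unsettled states, the Lagrange multipliers of different factors have equal marginals, regardless of the signs of the $c_i$. A state with positive multiplier mass therefore has a tight configuration at each of its factors, and the other unsettled states of these configurations also have positive mass. We settle all these states together, and later stages cannot disturb their equalities.

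\subsection{Ordinary max-product}
In the reduced model, a message entry on $S$ stays at zero, because it has a zero-cost configuration inside $S$ and all other configurations have nonnegative cost. No normalization is needed, and the iterates decrease from the initialization. If an entry drops to the value $v$ in some round, then one of its inputs dropped to a value at most $v$ in the preceding round. Following this chain backward cannot visit an entry twice, so the process ends within $N$ rounds.

\section{Conclusion}
An exact fixed point of max-product can be found in polynomial time on every finite graphical model with finite costs, for the ordinary algorithm and for all its positive reweightings. For the ordinary algorithm, changing the initial messages is enough. Requiring the fixed point to be tie-free makes the problem NP-complete. It remains open whether there is a strongly polynomial algorithm, and whether a simple local rule reaches an $\epsilon$-fixed point in polynomially many steps.

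\appendix
\section{Proofs of the Preliminary Lemmas}
We use two standard results on linear programming.

\begin{fact}[{\cite[Chapter 6]{GLS}}]\label{fact:gls}
Let $P\subseteq\br^p$ be defined by rational linear inequalities, each of bit length at most $\varphi$, and let $P$ be given by a separation oracle. One can decide whether $P$ is empty, maximize a rational linear function over $P$, find a rational point in the relative interior of $P$ and, if $P$ is bounded, find an optimal vertex. The time and the number of oracle calls are polynomial in $p$, $\varphi$ and the bit length of the objective.
\end{fact}

\begin{fact}[\cite{GT}]\label{fact:gt}
A linear program with a finite optimum has an optimal primal-dual pair in which every inequality has either positive slack or a positive multiplier.
\end{fact}

\subsection{Proof of Lemma~\ref{lem:gauge}}
We have $\theta_i'+\sum_am_{ai}'=\theta_i+\sum_am_{ai}$, so $b_i'=b_i$. Both~\eqref{eq:belief} and~\eqref{eq:ordinary} then give $n_{ia}'=n_{ia}-\lambda_{ia}$. For any $\x_a$ with $x_i=s$, it follows that
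\[
\theta_a'(\x_a)+\sum_{j\in\partial a\setminus i}n_{ja}'(x_j)
=\theta_a(\x_a)+\sum_{j\in\partial a\setminus i}n_{ja}(x_j)+\lambda_{ia}(s)-z_a .
\]
Minimizing over $\x_a$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:reduced}}
The relaxation is feasible and bounded, so~\eqref{eq:dual} has an optimum. The factor subroutines separate its inequalities. By Fact~\ref{fact:gls}, we can compute the optimal value and then a point $(\lambda,z)$ in the relative interior of the optimal face. We claim that at this point
\begin{equation}\label{eq:strict}
r_a(\x_a)=0\quad\Longleftrightarrow\quad\mu_a(\x_a)>0\text{ for some optimal }\mu .
\end{equation}
The implication from right to left is complementary slackness. Conversely, $r_a(\x_a)$ is a nonnegative affine function on the optimal face. If it vanishes at a relative interior point, it vanishes on the whole face, and Fact~\ref{fact:gt} gives an optimal $\mu$ with $\mu_a(\x_a)>0$.

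If $\mu_a(\x_a)>0$, then $\mu_j(x_j)>0$ for all $j\in\partial a$. Together with~\eqref{eq:strict}, this proves part~2. If $\mu$ is optimal and $\mu_i(s)>0$, then every $a\in\partial i$ has a configuration with $x_i=s$ and $\mu_a(\x_a)>0$. This configuration has zero reduced cost and all its states in $S$, so $S$ is supported. Each $S_i$ is nonempty because $\mu_i$ is a distribution. Finally, for any $a\in\partial i$, we have $s\in S_i$ if and only if $\min_{\x_a:x_i=s}r_a(\x_a)=0$. Hence the subroutines compute $S$. \qed

\section{Proof of the Theorem in Section~\ref{sec:general}}
Here all costs are finite. Let $R$ be a finite upper bound on the reduced costs, of polynomial bit length.

\subsection{Technical lemmas}
\begin{lemma}\label{lem:bounded}
At every stage, \eqref{eq:stage} is feasible. Each feasible point satisfies, for $(i,s)\in U_k$ and $a\in\partial i$,
\[
0\le t\le d_iR/\omega_i,\qquad -R\le n_{ia}(s)\le|c_i|t+d_iR .
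\]
Moreover, $t_1>0$ if $U_1\neq\emptyset$.
\end{lemma}
\begin{proof}
At stage $1$, put $n_{ia}(s)=-c_it/d_i$ on $U_1$, so that the equality constraints hold. Every configuration that appears in~\eqref{eq:stage} has $r_a(\x_a)>0$ by Lemma~\ref{lem:reduced}. The inequalities therefore hold for all sufficiently small $t>0$, and $t_1>0$.

At a stage $k>1$, the newly settled values are those of the previous solution. Apart from $t\ge t_{k-1}$, every constraint was already present at stage $k-1$. Hence the previous solution, restricted to $U_k$, is feasible. In particular $0=t_0<t_1\le t_2\le\cdots$.

For the bounds, choose $\x_a$ with $x_i=s$ and $x_j\in S_j$ for all $j\ne i$. Since $n_{ja}=0$ on $S_j$, its constraint gives $n_{ia}(s)\ge\rho_at-R\ge-R$. Summing over $a\in\partial i$ and using the equality constraint gives
\[
-c_it\ge t\sum_{a\in\partial i}\rho_a-d_iR,
\]
that is, $\omega_it\le d_iR$. Finally, $n_{ia}(s)=-c_it-\sum_{a'\ne a}n_{ia'}(s)\le|c_i|t+d_iR$.
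\end{proof}

\begin{lemma}\label{lem:progress}
At every stage $k\ge1$, the set $G_k$ is nonempty.
\end{lemma}
\begin{proof}
By LP duality there are multipliers $\beta\ge0$, $\nu_i(s)\in\br$ and $y_a(\x_a)\ge0$ for the three kinds of constraint in~\eqref{eq:stage}, with $y$ supported on tight constraints, such that the Lagrangian
\[
t+\beta(t-t_{k-1})-\sum_{(i,s)\in U_k}\nu_i(s)\Big(\sum_an_{ia}(s)+c_it\Big)
+\sum_{a,\x_a}y_a(\x_a)\Big(r_a(\x_a)+\sum_jn_{ja}(x_j)-\rho_at\Big)
\]
has zero derivative in every unknown. Differentiating in $n_{ia}(s)$ and in $t$ gives
\begin{align}
\sum_{\x_a:\,x_i=s}y_a(\x_a)&=\nu_i(s)\qquad\text{for all }(i,s)\in U_k,\ a\in\partial i,\label{eq:marginal}\\
\sum_{a,\x_a}\rho_ay_a(\x_a)+\sum_{(i,s)\in U_k}c_i\nu_i(s)&=1+\beta .\label{eq:mass}
\end{align}
If $y=0$, then~\eqref{eq:marginal} gives $\nu=0$, which contradicts~\eqref{eq:mass}. So $y\ne0$.

Let $G=\{(i,s)\in U_k:\nu_i(s)>0\}$. If $y_a(\x_a)>0$, then $\x_a$ has a state in $U_k$, and by~\eqref{eq:marginal} all its states in $U_k$ lie in $G$. Thus $G\ne\emptyset$. For $(i,s)\in G$ and $a\in\partial i$, equation~\eqref{eq:marginal} provides an $\x_a$ with $x_i=s$ and $y_a(\x_a)>0$. Its constraint is tight and its unsettled states lie in $G$, so it is a witness. Therefore $G$ is closed and $G\subseteq G_k$.
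\end{proof}

\begin{lemma}\label{lem:bits}
Algorithm~\ref{alg:levels} has at most $\sum_i|\X_i|$ stages and runs in polynomial time.
\end{lemma}
\begin{proof}
Each stage settles a state, which bounds the number of stages. We next bound the size of the numbers. Let $Q$ be a common denominator of the weights and let $H=Q\max_{a,i}\{1,\rho_a,|c_i|\}$. After multiplication by $Q$, the constraint matrix of~\eqref{eq:stage} is integral, has at most $N+1$ columns and has entries of absolute value at most $H$. Its subdeterminants are at most $\Gamma=(N+1)!\,H^{N+1}$ in absolute value.

Let $D_{k-1}$ be a common denominator of the reduced costs and of all values settled before stage $k$, including $t_{k-1}$. The right-hand sides are integer multiples of $1/D_{k-1}$. By Cramer's rule, we may take $D_k$ to be $D_{k-1}$ times the absolute value of one subdeterminant. Thus $D_k\le D_0\Gamma^k$. Since the costs are integers, $D_0$ can be taken to be a common denominator of $(\lambda,z)$, which has polynomial bit length. Together with Lemma~\ref{lem:bounded}, this bounds the bit length of all data by a single polynomial, uniformly over the stages.

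To separate the inequalities of~\eqref{eq:stage}, call the subroutine of $a$ with $Y_i=\{s\}$ for each $(i,s)\in U_k$ and $a\in\partial i$. Fact~\ref{fact:gls} then gives an optimal vertex in polynomial time. To find $G_k$, start from $G=U_k$ and repeatedly delete a state that lacks a witness at some factor. No member of a closed set is ever deleted, and the final set is closed. Each test is one subroutine call, with $Y_i=\{s\}$ and the other labels restricted to states that are settled or in $G$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
By Lemma~\ref{lem:bits}, only correctness remains. We verify~\eqref{eq:target} for the final $b$ and $n$. Write
\[
h_a(\x_a)=r_a(\x_a)+\sum_{j\in\partial a}n_{ja}(x_j),
\]
and let $(i,s)$ be settled at stage $k\ge0$, so that $b_i(s)=t_k$. The first equation of~\eqref{eq:target} is trivial if $k=0$ and is a constraint of~\eqref{eq:stage} otherwise.

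Take any $\x_a$ with $x_i=s$, and let $l\ge k$ be the last stage at which one of its states is settled. If $l=0$, then $h_a(\x_a)=r_a(\x_a)\ge0=\rho_at_k$. If $l\ge1$, the constraint of $\x_a$ is present at stage $l$, and all values in it are final at the end of that stage. Hence $h_a(\x_a)\ge\rho_at_l\ge\rho_at_k$.

This bound is attained. For $k=0$, use the configuration given by Definition~\ref{def:supported}. For $k\ge1$, use the witness from stage $k$. All its states are settled by the end of that stage, so its value stays equal to $\rho_at_k$. This proves~\eqref{eq:target}.

Now put $m_{ai}'=\rho_ab_i-n_{ia}$. The first equation of~\eqref{eq:target} gives
\[
\sum_{a\in\partial i}m_{ai}'=\Big(\sum_{a\in\partial i}\rho_a+c_i\Big)b_i=\omega_ib_i .
\]
So $b$ and $n$ are exactly the quantities that~\eqref{eq:belief} associates with $m'$ in the reduced model. The second equation gives
\[
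T'(m')_{ai}(s)=\min_{\x_a:\,x_i=s}h_a(\x_a)-n_{ia}(s)=m_{ai}'(s).
\]
By Lemma~\ref{lem:gauge}, the output $m=m'-\lambda$ is a fixed point of the given model, with beliefs $b$. These beliefs are zero on $S$ and at least $t_1>0$ outside $S$. \qed

\section{Proofs of the Theorems in Section~\ref{sec:ordinary}}
\subsection{A technical lemma}
\begin{lemma}\label{lem:finite}
Consider ordinary max-product with zero unary costs and factor costs $0\le r_a\le R\le+\infty$. Let $A$ be a supported set that contains a state of every variable. Let $m^0$ equal $0$ on $A$ and $R$ elsewhere, and put $m^\star=T^N(m^0)$. Then $T(m^\star)=m^\star\ge0$ and $m^\star=0$ on $A$. Without normalization, every schedule started at $m^0$ reaches $m^\star$ within $N$ sweeps.
\end{lemma}
\begin{proof}
The update
\[
T(m)_{ai}(s)=\min_{\x_a:\,x_i=s}\Big\{r_a(\x_a)+\sum_{j\in\partial a\setminus i}\ \sum_{a'\in\partial j\setminus a}m_{a'j}(x_j)\Big\}
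\]
is monotone and preserves nonnegativity. On $A$ we have $T(m^0)=0$, since $A$ is supported. Outside $A$, choosing all the other states in $A$ gives $T(m^0)\le R$. Thus $T(m^0)\le m^0$. The sequence $m^k=T^k(m^0)$ is therefore nonincreasing and nonnegative, and it vanishes on $A$.

Say that an entry $e=(a,i,s)$ \emph{drops} in round $k$ if $m^k(e)<m^{k-1}(e)$. Suppose that $e$ drops in round $k+1$, where $k\ge1$, to a value $v$, which is necessarily finite. Take a configuration attaining the minimum in $T(m^k)(e)$. Every entry of $m^k$ in the corresponding sum is at most $v$. At least one of them dropped in round $k$, since otherwise the same configuration would give $m^k(e)=T(m^{k-1})(e)\le v$.

A drop in round $N+1$ would thus give entries $e_1,\ldots,e_{N+1}$ such that $e_k$ drops in round $k$ and
\[
m^1(e_1)\le m^2(e_2)\le\cdots\le m^{N+1}(e_{N+1}).
\]
There are only $N$ entries, so $e_k=e_l$ for some $k<l$. Then $m^l(e_l)<m^{l-1}(e_l)\le m^k(e_k)$, a contradiction. Hence $T(m^\star)=m^\star$.

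For a general schedule, suppose that the current messages satisfy $T(m)\le m$ and $m\ge m^\star$, as $m^0$ does. One step gives $m^+$ with $T(m)\le m^+\le m$. Then $T(m^+)\le T(m)\le m^+$ and $m^+\ge T(m^\star)=m^\star$. So both properties persist, and no entry ever increases. If $m\le m^k$ at the start of a sweep, then each message is at most its value in $T(m^k)$ once it has been updated. By induction, $m^\star\le m\le m^N=m^\star$ after $N$ sweeps.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ordinary}}
Apply Lemma~\ref{lem:finite} to the reduced model with $A=S$. By Lemma~\ref{lem:gauge} and induction over the steps, the messages in the given model equal those in the reduced model minus $\lambda$, up to a constant for each message. They are therefore at the fixed point $m^\star-\lambda$ after $N$ sweeps. Its beliefs are $b_i=\sum_am_{ai}^\star$, which vanish on $S_i$. For $s\notin S_i$, Lemma~\ref{lem:reduced} gives $m_{ai}^\star(s)\ge\min_{\x_a:x_i=s}r_a(\x_a)>0$. \qed

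\subsection{Proof of Theorem~\ref{thm:attract}}
Here $S_i=\{x_i^\star\}$, so the fixed point is tie-free and decodes $\x^\star$. By Lemma~\ref{lem:reduced}, $r_a(\x_a^\star)=0$ and $r_a(\x_a)\ge\gamma$ for all $\x_a\ne\x_a^\star$. Since $E(\x)=\sum_a(r_a(\x_a)+z_a)$, the assignment $\x^\star$ is the unique minimizer of $E$.

Work in the reduced model, and let $\mathcal C$ be the set of real messages $m\ge0$ with $m_{ai}(x_i^\star)=0$ for all $(a,i)$. Up to constants, these are the initializations in the theorem. Setting the other variables of a factor to their values in $\x^\star$ shows that $T$ maps $\mathcal C$ into itself and that $T(m)\le r_{\max}$ on $\mathcal C$. The same bound shows that $m^\star$ is finite, so $m^\star\in\mathcal C$.

We claim that $\min\{T^k(m),k\gamma\}$ is the same for all $m\in\mathcal C$. This is clear for $k=0$, and for the entries at $x_i^\star$. Any other entry of $T^{k+1}(m)$ is a minimum of expressions $r+u_1+\cdots+u_p$, where $r\ge\gamma$ and the $u_l\ge0$ are entries of $T^k(m)$. The induction step follows from the identity
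\[
\min\Big\{r+\sum_lu_l,\ (k+1)\gamma\Big\}=\min\Big\{r+\sum_l\min\{u_l,k\gamma\},\ (k+1)\gamma\Big\}.
\]
For $k=\lceil r_{\max}/\gamma\rceil\ge1$ the truncation has no effect, so $T^k(m)=T^k(m^\star)=m^\star$. Finally, $0\in\mathcal C$, and $m_{ai}^\star(s)\ge\gamma$ for $s\ne x_i^\star$. Changing each entry of $m^\star$ by at most $\gamma/2$ therefore leaves $x_i^\star$ a minimizer. \qed

\subsection{Proof of Theorem~\ref{thm:local}}
For termination we compare sorted lists of costs, a device also used in the analysis of max-sum diffusion~\cite{VW}. List the entries of all the tables $\psi_a$ in increasing order. Consider one transfer, and let $v=M_{a'i}(s)$ just before it. The affected entries of $\psi_{a'}$ are at least $v$, one of them equals $v$, and they all increase by $\delta$. The affected entries of $\psi_a$ remain at least $v+\delta$. So the entries below $v$ are unchanged and fewer entries equal $v$. The sorted list increases strictly in lexicographic order, and in particular its minimum never decreases.

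For each assignment $\x$, the sum $\sum_a\psi_a(\x_a)$ is unchanged by a transfer. Hence the entries are also bounded above. As they are multiples of $\delta$, only finitely many lists can occur, and the loop terminates.

At termination, $|M_{ai}(s)-M_{a'i}(s)|\le\delta$ for all $a,a'\in\partial i$. Since $z_a=\min_sM_{ai}(s)$, we also have $|z_a-z_{a'}|\le\delta$. The $N$ numbers $\bar M_{ai}(s)=M_{ai}(s)-z_a\ge0$ thus satisfy
\begin{equation}\label{eq:agree}
|\bar M_{ai}(s)-\bar M_{a'i}(s)|\le2\delta .
\end{equation}
At most $N-1$ of them are positive. So there is a $\tau\in\{0,2\delta,\ldots,2(N-1)\delta\}$ such that none of them lies in $(\tau,\tau+2\delta]$.

Let $A'$ be the set of states $(i,s)$ with $\bar M_{ai}(s)\le\tau$ for some $a\in\partial i$. It contains a state of every variable. By~\eqref{eq:agree} and the choice of $\tau$, a state of $A'$ has $\bar M_{ai}(s)\le\tau$ for \emph{every} $a\in\partial i$. A configuration attaining this minimum has $\psi_a(\x_a)-z_a\le\tau$. All its states therefore lie in $A'$, and $\hat r_a(\x_a)=0$. Thus $A'$ is supported for $\hat r$, and $A'\subseteq A$. By Lemma~\ref{lem:finite}, $\hat m$ is an exact fixed point for $\hat r$.

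The transfers preserve $\sum_a\lambda_{ia}=\theta_i$, so the model $\theta'$ of Lemma~\ref{lem:gauge} has zero unary costs. Rounding and truncation give
\[
0\le\theta_a'-\hat r_a\le\delta+2N\delta=\epsilon .
\]
Replacing $\hat r$ by $\theta'$ in~\eqref{eq:update} raises each updated entry by an amount in $[0,\epsilon]$. So $\hat m$ is an $\epsilon$-fixed point for $\theta'$. By Lemma~\ref{lem:gauge}, $\hat m-\lambda$ is an $\epsilon$-fixed point for $\theta$, and it is an exact fixed point when the factor costs are $\theta_a-(\theta_a'-\hat r_a)$. \qed

\section{Proofs of the Results in Section~\ref{sec:ties}}
Since the costs are finite, each $T(m)_{ai}$ is either finite everywhere or infinite everywhere. All fixed points therefore have real messages.

\subsection{Proof of Proposition~\ref{prop:criterion}}
Let $m$ be a tie-free fixed point that decodes $\bar\x$, normalized so that $m_{ai}(\bar x_i)=0$. Then $b_i(\bar x_i)=n_{ia}(\bar x_i)=0$, and $b_i$ is positive elsewhere. With $h_a(\x_a)=\theta_a(\x_a)+\sum_jn_{ja}(x_j)$, the fixed point equation reads
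\[
\min_{\x_a:\,x_i=s}h_a(\x_a)=b_i(s)+\kappa_{ai}.
\]
Any minimizer of $h_a$ must thus have $x_i=\bar x_i$ for each $i\in\partial a$. Hence $\kappa_{ai}=h_a(\bar\x_a)=0$, so $T(m)=m$ and~\eqref{eq:criterion} holds.

Conversely, let $m$ satisfy~\eqref{eq:criterion}. By monotonicity, $m^k=T^k(m)$ is nondecreasing. If $m^k$ vanishes at the states of $\bar\x$, then $m_{ai}^{k+1}(s)\le\theta_a(s,\bar\x_{a\setminus i})$ for every $s$. For $s=\bar x_i$ this bound is zero, so $m^{k+1}$ also vanishes at those states. The sequence is therefore bounded, and by continuity of $T$ it converges to a fixed point. The limiting beliefs vanish at $\bar x_i$ and are at least the initial beliefs, so this fixed point is tie-free and decodes $\bar\x$.

The condition $m\le T(m)$ is a system of linear inequalities, which the factor subroutines separate. To test~\eqref{eq:criterion}, replace $b_i(s)>0$ by $b_i(s)\ge\eta$, maximize $\eta\le1$ using Fact~\ref{fact:gls}, and check whether the optimum is positive. \qed

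\subsection{Proof of Theorem~\ref{thm:hard}}
Membership in NP follows from Proposition~\ref{prop:criterion}. For hardness, we first specialize the criterion to binary pairwise models. Fix $\bar\x$ and let $\xi_i=\one[x_i\ne\bar x_i]$. Then
\[
E(\x)-E(\bar\x)=\sum_ig_i\xi_i-\sum_{\{i,j\}\in F}K_{ij}\xi_i\xi_j
\]
for suitable numbers $g_i$ and $K_{ij}$, where $g_i$ is the cost of flipping variable $i$ alone.

\begin{lemma}\label{lem:pay}
Some tie-free fixed point decodes $\bar\x$ if and only if there are numbers $v_{ij}\ge0$, one for each ordered pair of neighbors, such that
\[
p_i:=g_i-\sum_jv_{ij}>0\ \text{ for all }i,\qquad
v_{ij}+v_{ji}+\min\{p_i,p_j\}\ge K_{ij}\ \text{ for all }\{i,j\}\in F .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:gauge}, we may take the costs to be $g_i\xi_i$ and $-K_{ij}\xi_i\xi_j$. For $a=\{i,j\}$, write $m_{ai}(\xi_i)=-v_{ij}\xi_i$. Then $b_i(1)=p_i$ and $n_{ja}(1)=p_j+v_{ji}$, so
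\[
T(m)_{ai}(0)=\min\{0,\ p_j+v_{ji}\},\qquad T(m)_{ai}(1)=\min\{0,\ p_j+v_{ji}-K_{ij}\}.
\]
The inequality $m_{ai}(1)\le T(m)_{ai}(1)$ says that $v_{ij}\ge0$ and $v_{ij}+v_{ji}+p_j\ge K_{ij}$. The inequality at $0$ follows from $p_j>0$ and $v_{ji}\ge0$. Now apply Proposition~\ref{prop:criterion}.
\end{proof}

\paragraph{Construction.} We reduce from satisfiability with three distinct variables per clause and at most four occurrences per variable, which is NP-complete~\cite{Tovey}.
\begin{itemize}
\item For each Boolean variable, create a clique of four nodes, with cost $21$ on each edge whose endpoints disagree. One node, the \emph{root}, carries the truth value.
\item For each clause, create three nodes with values $y_1,y_2,y_3\in\{0,1\}$ and edge costs $2\cdot\one[y_1\ne y_2]$, $2\cdot\one[y_1\ne y_3]$ and $\one[y_2=y_3]$.
\item Join $y_1$ to the root of each variable of its clause by a \emph{literal edge} of cost $5y_1\cdot\one[\text{the literal is true}]$.
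\end{itemize}
The unary costs are zero, and the degrees are at most $7$.

Call a clique or triangle edge of weight $w$ \emph{violated} if $\bar\x$ pays its cost. A violated edge contributes $-w$ to $g$ at each endpoint and has $K=-2w$. An unviolated one contributes $w$ and has $K=2w$. If every cost is perturbed by at most $1/100$, then each $g_i$ changes by at most $0.16$ and each $K_{ij}$ by at most $0.04$.

\paragraph{Satisfiable formulas.} Set every clique to the value of its variable in a satisfying assignment, and set all clause nodes to $0$. Before the perturbation, clique nodes have $g=63$ and clique edges have $K=42$. Each node $y_1$ has $g\ge4+5=9$, and $y_2,y_3$ have $g=1$. The triangle edges have $K=4,4,-2$, and the literal edges have $K=\pm5$.

Put $v_{ij}=5$ when $i$ is a root and $\{i,j\}$ is a literal edge. Put $v_{ij}=4$ when $i$ is a node $y_1$ and $\{i,j\}$ is a triangle edge. Let all other $v_{ij}$ be zero. Then $p\ge43$ on clique nodes and $p\ge1$ on clause nodes, and every edge inequality of Lemma~\ref{lem:pay} holds with slack at least $1$. The perturbation uses at most $0.2$ of this slack, so a tie-free fixed point exists.

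\paragraph{Unsatisfiable formulas.} Suppose that a tie-free fixed point decodes $\bar\x$, and take $v$ and $p$ from Lemma~\ref{lem:pay}. The values of the roots falsify some clause. Its literal edges contribute nothing to $g$ at $y_1$, so before the perturbation the values of $g$ on its triangle come from the triangle edges alone.

An even number of triangle edges have disagreeing endpoints, so an odd number are violated. If all three are violated, then $g\le-3+0.16$ at each of the three nodes, which contradicts $g\ge p>0$. Otherwise exactly one edge $\{j,k\}$ is violated. Let $w\ge1$ be its weight, let $i$ be the third node, and let $\alpha$ and $\alpha'$ be the weights of $\{i,j\}$ and $\{i,k\}$. Lemma~\ref{lem:pay} gives
\[
K_{ij}\le v_{ij}+v_{ji}+p_j\le v_{ij}+g_j,\qquad K_{ik}\le v_{ik}+g_k,\qquad v_{ij}+v_{ik}\le g_i .
\]
Hence $g_i+g_j+g_k-K_{ij}-K_{ik}\ge0$. Before the perturbation, this quantity equals
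\[
(\alpha+\alpha')+(\alpha-w)+(\alpha'-w)-2\alpha-2\alpha'=-2w\le-2,
\]
and the perturbation changes it by at most $3(0.16)+2(0.04)=0.56$. This is a contradiction, so no tie-free fixed point exists. \qed

\end{document}
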